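# Between Mean Shift and the Wasserstein Transform: A Classification of Affine Invariant Displacement Convex Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean shift (MS), the Gaussian transform (GT) and the Wasserstein transform (WT) compare data points through their neighborhoods. They keep, respectively, the mean, the first two moments, and the whole local distribution. We ask what other choices exist. For $m\ge2$, we classify all closed subsets of the $\ell^2$-Wasserstein space over $\mathbb R^m$ that are affine invariant and contain a midpoint of any two of their members. No density, smoothness or finite dimensionality is assumed. The list consists of the elliptical families, three discrete series generated by simplices, cross-polytopes and regular polygons, the centrally symmetric measures with a prescribed lower bound on their central mass, and the whole space. The main step is a classification of the closed spaces of mean zero functions in $L^2(0,1)$ that are stable under monotone rearrangement. We then prove two further results. (1) The affine equivariant, idempotent, nonexpansive maps of Wasserstein space induce exactly four transforms: MS, GT (centered at local means, with unit covariance weight), a symmetrized WT, and WT. (2) For $1<p<\infty$ and $p\ne2$, an affine invariant family with finite moments of order $\max(p,2)$ that is closed under $\ell^p$-Wasserstein midpoints either consists of empirical measures on a fixed number of points or is dense in the $\ell^2$-Wasserstein space.

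## 1 Introduction

Much of the practical use of optimal transport rests on one family of measures. Between Gaussians the $\ell^2$-Wasserstein distance has a closed formula, and geodesics remain Gaussian [McC97, Tak11]. Elliptical families share both properties [Gel90, MC18]. Since these families are affine invariant, they can also represent anisotropy of any orientation and strength.

In [JMW20], Jin, Mémoli and Wan used this to define the *Gaussian transform* (GT), a fast substitute for the *Wasserstein transform* (WT) of [MSW19]. They compare it with WT and with mean shift (MS) through Gelbrich's inequalities
$$\|\mathrm{mean}(\mu)-\mathrm{mean}(\nu)\|\le d_{\mathrm W,2}(\gamma_\mu,\gamma_\nu)\le d_{\mathrm W,2}(\mu,\nu),\tag{1}$$
where $\gamma_\mu$ is the Gaussian with the mean and covariance of $\mu$. It is natural to look for further terms in (1), for instance a parametric model of neighborhoods that records skewness or bending and has the same compatibility with transport. Such a model would be affine invariant and displacement convex. This leads to the question of which families of measures have both properties.

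Earlier work that we know of treats one family at a time. On the line, many shape constraints are preserved by displacement interpolation [MW26, ZM26]. In higher dimensions, counterexamples have been constructed for convexity of the support and log-concavity [SW16], and for Poincaré and Talagrand inequalities [GMW26].

We answer the question completely for closed families in dimension at least two (Theorem 3.1). Outside the elliptical families, the only finite dimensional examples are three discrete series, associated with the symmetric, hyperoctahedral and dihedral groups. Every other example is very large. For instance, starting from the uniform measure on a triangle, affine maps and midpoints generate a dense subset of the Wasserstein space of the plane (Corollary 5.1).

The proof reduces to a statement about monotone rearrangement on an interval (Theorem 3.2). It also applies to other exponents $p\in(1,\infty)$, under a moment assumption, and shows that for $p\neq2$ the elliptical families disappear (Theorem 3.3). Finally, under three axioms satisfied by the terms of (1), we show that exactly one term is missing from that chain: the distance between symmetrizations (Theorem 3.4).

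## 2 Background

Throughout, $m\ge2$, and $\mathcal P_2$ is the space of probability measures on $\mathbb R^m$ with finite second moment, with the metric $d_{\mathrm W,2}$. A *marginal* of a measure is its image under a linear functional. A measure is *symmetric* if it is invariant under reflection through its mean. Measures on $\mathbb R^j$ with $j\le m$ are regarded as measures on $\mathbb R^m$ by padding with zeros.

**Optimal transport concepts.** A *$p$-midpoint* of $\mu$ and $\nu$ is a measure at $d_{\mathrm W,p}$-distance $\frac12d_{\mathrm W,p}(\mu,\nu)$ from both. Real random variables $X,Y$ are *comonotone* if $(X-X')(Y-Y')\ge0$ almost surely, where $(X',Y')$ is an independent copy. We use three standard facts, valid for $1<p<\infty$ [Vil08, San15].

- **(F1)** The $p$-midpoints are the laws of $(U+V)/2$, where $(U,V)$ ranges over optimal couplings.
- **(F2)** On the line, the only optimal coupling is the comonotone one. It is the joint law of the two quantile functions on $(0,1)$.
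- **(F3)** Let $s\ge p$. If two sequences of measures converge in $d_{\mathrm W,s}$, any sequence of couplings between them has a subsequence converging in $d_{\mathrm W,s}$. Limits of $\ell^p$-optimal couplings are optimal.

For Gaussians with means $b,b'$ and covariances $\Sigma,\Sigma'$, the squared $\ell^2$-Wasserstein distance is $\|b-b'\|^2+d_{\rm cov}^2(\Sigma,\Sigma')$, where
$$d_{\rm cov}^2(\Sigma,\Sigma')=\operatorname{tr}\big(\Sigma+\Sigma'-2(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\big).$$

**The three transforms.** Each point $x$ of a dataset is assigned a localized measure $\mu_x$, such as the normalized restriction of the data to a ball around $x$. Applied to $\mu_x$ and $\mu_{x'}$, the three terms of (1) are the distances produced by MS, GT and WT. The definition of GT in [JMW20] centers the Gaussian at $x$ and multiplies its covariance by a parameter $\lambda$. Here GT always means the version in (1), centered at the local mean with $\lambda=1$. This is the version that [JMW20] compares theoretically with WT.

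**Definition 1 (Convex families).** A *family* is a nonempty subset of $\mathcal P_2$. It is *affine invariant* if it is preserved by all invertible affine maps of $\mathbb R^m$. It is *$p$-convex* if any two members have at least one $p$-midpoint in the family, and *convex* if it is $2$-convex.

By (F1) and (F3), the closure of a convex family is convex. A closed affine invariant family is preserved by all affine maps, since singular maps are limits of invertible ones. In particular, it contains all Dirac measures and all marginals of its members.

## 3 The classification

**The list.** For a random vector $Z$ in $\mathbb R^r$, let $\langle Z\rangle$ be the family of laws of $AZ+b$, where $A\in\mathbb R^{m\times r}$ and $b\in\mathbb R^m$. Below, $0\le a<1$, and the points $x_i$ need not be distinct.

1. *Elliptical families:* $\langle Z\rangle$, where $1\le r\le m$ and $Z$ has identity covariance and an $O(r)$-invariant law.
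2. *Point clouds:* $\mathcal U_k$, the measures $\frac1k\sum_{i=1}^k\delta_{x_i}$, for $k\ge1$.
3. *Symmetric point clouds:* $\mathcal S_{k,a}$, the measures $a\delta_b+\frac{1-a}{2k}\sum_{i=1}^k(\delta_{b+x_i}+\delta_{b-x_i})$, for $k\ge1$.
4. *Polygons:* $\mathcal D_{k,a}=\langle Z\rangle$, where $Z$ is $0$ with probability $a$ and is otherwise uniform on the vertices of a regular $k$-gon centered at $0$. Here $k\ge3$, and $a=0$ if $k$ is odd.
5. *Symmetric measures:* $\mathcal S_a$, all symmetric measures that give mass at least $a$ to their mean.
6. *The whole space* $\mathcal P_2$.

There are overlaps for small parameters, such as $\mathcal D_{3,0}=\mathcal U_3$ and $\mathcal D_{4,a}=\mathcal S_{2,a}$.

**Theorem 3.1 (Classification).** *Let $m\ge2$. A family is closed, affine invariant and convex if and only if it appears in the list.*

**Reduction to an interval.** Let $H$ be the space of mean zero functions in $L^2(0,1)$, and $K\subset H$ the cone of nondecreasing ones. Write $f^*$ for the nondecreasing rearrangement of $f$. Place two measures on lines that meet at a small angle. Their midpoint is an affine image of their comonotone coupling, and projecting it produces the law of any linear combination of their quantile functions. The marginals of an affine invariant convex family therefore generate a space of the following kind.

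**Theorem 3.2 (Rearrangement).** *Let $Q\subset H$ be a closed subspace such that $f^*\in Q$ for all $f\in Q$. Then $Q$ is one of the following:*

- *(a) $\{0\}$, or the line spanned by the quantile function of a symmetric law;*
- *(b) a plane whose nondecreasing elements are the quantile functions of the centered marginals of some $\mathcal D_{k,a}$;*
- *(c) $H$, or the functions in $H$ that are constant on each of $k$ equal subintervals of $(0,1)$;*
- *(d) for some $t\in(0,\frac12]$, the functions with $f(1-s)=-f(s)$ that vanish on $(t,1-t)$, either all of them or those that are constant on each of $k$ equal subintervals of $(0,t)$.*

The proof is in the supplementary material. The orthogonal projection onto $Q$ preserves monotonicity, which makes it an idempotent Markov kernel on $(0,1)$. Its ergodic decomposition gives generators of $Q$ whose derivatives have disjoint supports. Reversing the intervals on which these generators are constant gives symmetries of $Q$, and the symmetries leave only the four possibilities above.

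**Other exponents.** WT is defined for every $p$, whereas GT uses $p=2$. Within the range $1<p<\infty$ and the moment assumption below, this choice is forced.

**Theorem 3.3 (Exponents $p\neq 2$).** *Let $m\geq2$ and $1<p<\infty$, with $p\ne2$. Let $\mathcal F$ be an affine invariant $p$-convex family whose members have finite moments of order $\max(p,2)$. Then the closure of $\mathcal F$ in $\mathcal P_2$ is either some $\mathcal U_k$ or all of $\mathcal P_2$. Each possibility occurs.*

**Theoretical comparison of MS, GT and WT.** We isolate three properties common to the terms of (1).

**Definition 2 (Summary).** A *summary* is a map $R:\mathcal P_2\to\mathcal P_2$ that commutes with invertible affine maps, satisfies $R\circ R=R$, and is $1$-Lipschitz. Its *transform* is the distance $d_{\mathrm W,2}(R\mu_x,R\mu_{x'})$.

**Theorem 3.4 (The four transforms).** *For $m\ge2$, the summaries are exactly the following maps, where $b$ and $\Sigma$ are the mean and covariance of $\mu$:*

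- *(i) $\mu\mapsto\delta_b$;*
- *(ii) $\mu\mapsto\operatorname{law}(\Sigma^{1/2}Z+b)$, for a fixed $O(m)$-invariant $Z$ in $\mathbb R^m$ with identity covariance;*
- *(iii) $\mu\mapsto\frac12(\mu+\check\mu)$, where $\check\mu$ is the reflection of $\mu$ through $b$;*
- *(iv) $\mu\mapsto\mu$.*

*Their transforms are MS, GT (for every choice of $Z$), a symmetrized WT, and WT.*

Each map in this list factors through the next, so the four distances increase in the order given. In particular, no summary with finitely many parameters retains more than the mean and the covariance.

## 4 Closed formulas & complexity

Every family in items 1–4 has the form $\langle Z\rangle$, with $Z$ centered and of identity covariance. The law of $Z$ is preserved by a group $G$ of orthogonal matrices.

| Family | Law of $Z$ | $G$ |
|---|---|---|
| Elliptical | $O(r)$-invariant | $O(r)$ |
| $\mathcal U_k$ | vertices of a regular simplex | permutations |
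| $\mathcal S_{k,a}$ | vertices and center of a cross-polytope | signed permutations |
| $\mathcal D_{k,a}$ | vertices and center of a regular $k$-gon | dihedral, of order $2k$ |

**Proposition 4.1.** *The families in items 1–4 are closed and convex, and in each of them*
$$d_{\mathrm W,2}^2\big(\operatorname{law}(AZ+b),\operatorname{law}(A'Z+b')\big)=\|b-b'\|^2+\min_{g\in G}\|A-A'g\|_F^2.\tag{2}$$

For $G=O(r)$, the minimum is the Procrustes expression for $d_{\rm cov}^2(AA^{\mathrm T},A'A'^{\mathrm T})$. For the two kinds of point clouds, it is an assignment problem. For polygons, it depends on the $2\times2$ matrix $A^{\mathrm T}A'$ and has $2k$ candidates, so the exact distance costs $O(m+k)$ operations. The first three cases are classical. The fourth is closely related to the analogues of Birkhoff's theorem for Coxeter groups in [MOSZ02]; see also [EP77].

## 5 Examples and applications

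**Generating all measures from one.** Two absolutely continuous measures have a unique midpoint, which is again absolutely continuous [McC97]. Let $\mathcal F(\mu)$ be the family obtained from an absolutely continuous $\mu$ by repeatedly applying invertible affine maps and taking midpoints.

**Corollary 5.1.** *Let $m\geq2$, and let $\mu\in\mathcal P_2$ be absolutely continuous and not elliptical. Then the closure of $\mathcal F(\mu)$ is $\mathcal S_0$ if $\mu$ is symmetric, and $\mathcal P_2$ otherwise.*

*Proof.* The closure is in the list, and only $\mathcal S_0$ and $\mathcal P_2$ contain an atomless measure that is not elliptical. If $\mu$ is symmetric, then $\mathcal F(\mu)\subset\mathcal S_0$, because $\mathcal S_0$ is convex and the midpoints are unique. ∎

**Shape constraints.** Let $\mathcal A\subset\mathcal P_2$ be closed and omit at least one symmetric measure. By Theorem 3.1, an affine invariant convex family inside $\mathcal A$ that contains an atomless measure lies in a single elliptical family. One may take for $\mathcal A$ the log-concave measures, or the measures whose marginals satisfy a fixed kurtosis bound. Thus the failure of log-concavity in [SW16] cannot be repaired by passing to an affine invariant subclass, unless that subclass is elliptical.

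**Line segments.** Uniform measures on segments form an elliptical family with $r=1$. The agreement of GT and WT on two segments, proved in [JMW20], is the corresponding case of (2).

## 6 Discussion

Among summaries, GT is the only finite dimensional refinement of MS. A richer parametric transform must give up equivariance, idempotence or nonexpansiveness. The parameter $\lambda\neq0,1$ of [JMW20], for example, gives up idempotence.

The hypotheses of Theorem 3.1 are needed. On the line, any convex set of quantile functions is a convex family. Without affine invariance, product measures and radial measures are further examples. We have not treated $p=1$ or $p=\infty$, and for $p<2$ we assumed finite variance. Our arguments also give no rate in Corollary 5.1. It would be interesting to know how many midpoints are needed to reach a given accuracy.

## References

- [Bla42] D. Blackwell. Idempotent Markoff chains. *Ann. of Math.* 43, 1942.
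- [DPS15] L. Dümbgen, M. Pauly, T. Schweizer. M-functionals of multivariate scatter. *Stat. Surv.* 9, 2015.
- [EP77] M. Eaton, M. Perlman. Reflection groups, generalized Schur functions, and the geometry of majorization. *Ann. Probab.* 5, 1977.
- [Gel90] M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Math. Nachr.* 147, 1990.
- [GMW26] N. Gozlan, H. Malamut, I. Waldspurger. Functional inequalities along Wasserstein geodesics. arXiv:2609.39252.
- [JMW20] K. Jin, F. Mémoli, Z. Wan. The Gaussian transform. arXiv:2006.11698.
- [MC18] B. Muzellec, M. Cuturi. Generalizing point embeddings using the Wasserstein space of elliptical distributions. *NeurIPS*, 2018.
- [McC97] R. McCann. A convexity principle for interacting gases. *Adv. Math.* 128, 1997.
- [MOSZ02] N. McCarthy, D. Ogilvie, I. Spitkovsky, N. Zobin. Birkhoff's theorem and convex hulls of Coxeter groups. *Linear Algebra Appl.* 347, 2002.
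- [MSW19] F. Mémoli, Z. Smith, Z. Wan. The Wasserstein transform. *ICML*, 2019. Expanded version, with K. Jin: arXiv:1810.07793.
- [MW26] T. Matsuda, T.-K. L. Wong. Shape-constrained density estimation with Wasserstein projection. arXiv:2603.08939.
- [San15] F. Santambrogio. *Optimal Transport for Applied Mathematicians.* Birkhäuser, 2015.
- [SW16] F. Santambrogio, X.-J. Wang. Convexity of the support of the displacement interpolation: counterexamples. *Appl. Math. Lett.* 58, 2016.
- [Tak11] A. Takatsu. Wasserstein geometry of Gaussian measures. *Osaka J. Math.* 48, 2011.
- [Vil08] C. Villani. *Optimal Transport: Old and New.* Springer, 2008.
- [ZM26] M. Zobel, A. Munk. Structure preservation of 2-Wasserstein barycenters on the real line with applications to log-concave distributions. arXiv:2611.30633.

# Supplementary Material

## A Details on the listed families

### A.1 Closed formulas (proof of Proposition 4.1)

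The second moment of $AZ+b$ is $\|A\|_F^2+\|b\|^2$. The parameters therefore stay bounded along a convergent sequence, and $\langle Z\rangle$ is closed.

Every coupling of the two measures in (2) lifts to a coupling $(Z,Z')$ of two copies of $Z$. With $M=\mathbb E[Z'Z^{\mathrm T}]$, its cost is
$$\|b-b'\|^2+\|A\|_F^2+\|A'\|_F^2-2\operatorname{tr}(A^{\mathrm T}A'M).$$
It suffices to prove that $M\in\operatorname{conv}G$. The cost is then minimized by $Z'=gZ$ for some $g\in G$. This gives (2) and a midpoint in $\langle Z\rangle$.

In the elliptical case, $M$ is a contraction by Cauchy–Schwarz, and the contractions form $\operatorname{conv}O(r)$. For $\mathcal U_k$, $M$ is the restriction of a doubly stochastic matrix to the sum zero hyperplane, and Birkhoff's theorem applies. For $\mathcal S_{k,a}$, the absolute row and column sums of $M$ are at most one. Hence $|M|$ is entrywise dominated by a doubly stochastic matrix, and $M$ is a convex combination of signed permutation matrices.

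For polygons, identify $\mathbb R^2$ with $\mathbb C$, and let the vertices be positive multiples of the $k$th roots of unity. Then $Mz=\xi z+\eta\bar z$, where $\xi=\frac12\mathbb E[Z'\bar Z]$ and $\eta=\frac12\mathbb E[Z'Z]$. The elements of $G$ are the pairs $(\xi,\eta)=(\omega,0)$ and $(0,\omega)$ with $\omega^k=1$. Thus $\operatorname{conv}G$ is defined by the inequalities
$$\operatorname{Re}(\xi e^{-i\phi}+\eta e^{-i\psi})\le\cos(\pi/k),\qquad\phi,\psi\text{ odd multiples of }\pi/k.$$
Put $\theta=(\psi+\phi)/2$ and $\theta'=(\psi-\phi)/2$. The left side equals
$$\mathbb E\big[\operatorname{Re}(Z'e^{-i\theta})\operatorname{Re}(Ze^{-i\theta'})\big].$$
The angles $\theta,\theta'$ are multiples of $\pi/k$ of opposite parity. So one factor has the law of $\operatorname{Re}Z$, and the other has the law of $\operatorname{Re}(Ze^{-i\pi/k})$.

The difference of any two atoms of $Z$ is perpendicular to a line whose angle is a multiple of $\pi/k$. For the central atom this uses that $k$ is even. Hence $\operatorname{Re}(Ze^{-i\vartheta})$ orders the atoms in the same way for all $\vartheta\in(0,\pi/k)$. It follows that $\operatorname{Re}Z$ and $\operatorname{Re}(Ze^{-i\pi/k})$ are comonotone. By (F2), the expectation above is at most $\mathbb E[\operatorname{Re}Z\,\operatorname{Re}(Ze^{-i\pi/k})]=\cos(\pi/k)$. ∎

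### A.2 The remaining families

The family $\mathcal S_a$ is the closure of $\bigcup_k\mathcal S_{k,a}$. Any two members of this union lie in a common $\mathcal S_{k,a}$, so $\mathcal S_a$ is convex. The space $\mathcal P_2$ is convex by (F1). All listed families are affine invariant. This proves the "if" part of Theorem 3.1.

## B Proofs of the main theorems

### B.1 Subspaces stable under rearrangement (proof of Theorem 3.2)

By (F2), the map $f\mapsto f^*$ is $1$-Lipschitz on $L^2(0,1)$. For $u\in[0,1]$ and $f\in H$, set
$$w_u=\mathbf 1_{(u,1)}-(1-u),\qquad B_f(u)=\langle f,w_u\rangle=\int_u^1f.$$
Note that $w_0=w_1=0$. For $q\in K$, let $dq$ be its Stieltjes measure on $(0,1)$, and let $I(q)$ be the support of $dq$ in $(0,1)$. The components of $(0,1)\setminus I(q)$ are the *flats* of $q$.

Write $\langle f,q\rangle=\iint_{s'<s}(f(s)-f(s'))(q(s)-q(s'))\,ds'\,ds$ and apply Fubini's theorem. This gives Hoeffding's identity, in which the integral converges absolutely:
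$$\langle f,q\rangle=\int B_f\,dq\qquad(f\in H,\ q\in K).\tag{3}$$
If $q\in K\setminus\{0\}$, then $B_q>0$ on $(0,1)$. Hence any two nonzero elements of $K$ have positive inner product.

Assume $Q\ne\{0\}$. Let $C=Q\cap K$, let $P$ be the orthogonal projection onto $Q$, and put $h_u=Pw_u$. We proceed through five lemmas.

**Lemma B.1.** *We have $P(K)=C$, and $C-C$ is dense in $Q$. For $q\in C$ and $f\in H$,*
$$\langle f,q\rangle=\int\langle f,h_v\rangle\,dq(v),\qquad\text{and}\qquad dq=\int dh_v\;dq(v)\ \text{ as measures}.\tag{4}$$

*Proof.* If $w\in K$, then $\|w-(Pw)^*\|\le\|w-Pw\|$ and $(Pw)^*\in Q$. The nearest point of $Q$ is unique, so $Pw=(Pw)^*\in C$. Density follows because $K-K$ is dense in $H$. The first identity is (3) applied to $Pf$. For the second, take $f=-\varphi'$ with $\varphi\in C_c^\infty(0,1)$, so that $B_f=\varphi$. ∎

Call a unit vector $\alpha\in C$ *pure* if $h_v$ is a positive multiple of $\alpha$ for every $v\in I(\alpha)$. The next lemma adapts the ergodic decomposition of idempotent Markov kernels [Bla42].

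**Lemma B.2.** *Let $q\in C$. For $dq$-almost every $v$, $h_v$ is a positive multiple of a pure element.*

*Proof.* Fix $q_0\in C\setminus\{0\}$ and write $\beta_0=B_{q_0}$. Since $\langle h_v,q_0\rangle=\beta_0(v)>0$, we may define $\hat h_v=h_v/\beta_0(v)$, which is nonzero and continuous in $v\in(0,1)$. By (3),
$$\Pi(v,dv')=\beta_0(v')\,d\hat h_v(v')$$
is a Markov kernel. Normalize $q\neq0$ so that $\langle q,q_0\rangle=1$. Then $\beta_0\,dq$ is a probability measure, and it is invariant under $\Pi$ by (4). Let $V,V'$ be consecutive states of this stationary chain.

For $f\in Q$, put $\varphi(v)=\langle f,\hat h_v\rangle=B_f(v)/\beta_0(v)$. By (3), $\varphi(V)$ is integrable and $\mathbb E[\varphi(V')\mid V]=\varphi(V)$. The variables $\varphi(V)$ and $\varphi(V')$ have the same law. Equality therefore holds in Jensen's inequality for the strictly convex function $\sqrt{1+x^2}$, and so $\varphi(V')=\varphi(V)$ almost surely.

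Letting $f$ run through a countable dense subset of $Q$, we obtain $\hat h_{V'}=\hat h_V$ almost surely. By continuity, for $dq$-almost every $v$ we have $\hat h_{v'}=\hat h_v$ for all $v'\in I(h_v)$. ∎

We record four consequences.

- **(P1)** Distinct pure elements have disjoint sets $I(\cdot)$, by definition. In particular, they are linearly independent.
- **(P2)** The pure elements span a dense subspace of $Q$. Indeed, a vector orthogonal to all of them is orthogonal to $C$, by (4) and Lemma B.2.
- **(P3)** If $f\in C-C$ and $\alpha$ is pure, the restriction of $df$ to $I(\alpha)$ is a multiple of $d\alpha$. This follows from (4), Lemma B.2 and (P1).
- **(P4)** If $f\in Q$ is orthogonal to a pure $\alpha$, then $B_f=0$ on $I(\alpha)$, because $B_f(v)=\langle f,h_v\rangle$.

If $\dim Q=1$, then $Q$ is spanned by some $q\in C$, and $(-q)^*=q$. This is case (a). From now on, $\dim Q\ge2$.

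**Lemma B.3.** *If $\alpha$ is pure, then $I(\alpha)$ is locally finite in $(0,1)$. Thus $\alpha$ is a step function.*

*Proof.* Choose a pure $\beta\ne\alpha$, and let $f=\beta-\langle\alpha,\beta\rangle\alpha$. By (P4), $B_f$ vanishes on $I(\alpha)$. On a flat of $\beta$, the function $f$ is nonincreasing, so $B_f$ is convex.

Suppose such a flat contained three points $u<u'<u''$ of $I(\alpha)$. Then $B_f$ would vanish on $[u,u'']$, so $\alpha$ would be constant on $(u,u'')$. This contradicts $u'\in I(\alpha)$. Since the flats of $\beta$ cover $I(\alpha)$, this relatively closed set consists of isolated points. ∎

Let $q\in C$ have locally finite $I(q)$; we allow $q=0$. The *flip* $\sigma_q$ is the measure preserving involution of $(0,1)$ that reverses each flat of $q$. If $v$ lies in the flat $(s_0,s_1)$, then
$$w_v\circ\sigma_q=w_{s_0}+w_{s_1}-w_{s_0+s_1-v}.\tag{5}$$

**Lemma B.4.** *Composition with $\sigma_q$ preserves $Q$, and hence commutes with $P$.*

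*Proof.* It suffices to treat $f\in C$. The function $g=-f\circ\sigma_q$ is nondecreasing on each flat of $q$, and $q+\varepsilon g$ has the same law as $q-\varepsilon f$.

Given $\delta>0$, truncate $g$ and set it to zero outside finitely many flats, obtaining $g'$ with $\|g-g'\|<\delta$. For small $\varepsilon>0$, the function $q+\varepsilon g'$ is nondecreasing. The Lipschitz property of rearrangement then gives
$$\|(q-\varepsilon f)^*-(q+\varepsilon g)\|\le2\varepsilon\delta.$$
Thus $g=\lim_{\varepsilon\downarrow0}\big((q-\varepsilon f)^*-q\big)/\varepsilon$ belongs to $Q$. An orthogonal involution that preserves $Q$ commutes with $P$. ∎

Given three distinct pure elements, label each of their jump points by the element that jumps there. Reading the labels from left to right gives a *word*, which a priori may be infinite in either direction.

**Lemma B.5.** *Up to relabeling, the word is $\alpha\beta\gamma$, $\alpha\beta\gamma\beta\alpha$ or $\alpha\beta\gamma\gamma\beta\alpha$.*

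*Proof.* The *weight* of a labeled point is the size of its jump. A *run* is a maximal block of consecutive points with the same label, and its weight is the sum of their weights.

*Step 1: a relation between weights.* Let $x,y,z$ be the three labels in any order, and let $\sigma=\sigma_{x+z}$. The element $y$ is a multiple of $h_v$ for some $v$ in a flat of $x+z$. By Lemma B.4 and (5), $y\circ\sigma\in C-C$.

Let $u\in I(x)$, with adjacent flats $(u^-,u)$ and $(u,u^+)$ of $x+z$. The jump of $y\circ\sigma$ at $u$ equals $dy((u^-,u^+))$. By (P3), there is a constant $\kappa_{xy}\ge0$ such that, for every $u\in I(x)$,
$$\text{total weight of the $y$-runs adjacent to }u=\kappa_{xy}\cdot\text{weight of }u.\tag{6}$$
Consequently, if some $x$-point is next to a $y$-point, then every $x$-point has a $y$-neighbor and every $y$-point has an $x$-neighbor. In that case we say that $x$ and $y$ *touch*. Some label, which we call $\beta$, touches both of the others. Every $\beta$-point then has one $\alpha$-neighbor and one $\gamma$-neighbor, and every run has at most two points.

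*Step 2: $\alpha$ and $\gamma$ touch.* Every point then has neighbors with both other labels. The word is infinite in both directions and has period three. By (6), the ratios of consecutive weights have period three as well. So the weights are either periodic, or tend to zero in one direction.

*Step 3: $\alpha$ and $\gamma$ do not touch.* The word then consists of alternating $\alpha$-runs and $\gamma$-runs, separated by single $\beta$-points. Consecutive $\beta$-points are adjacent to a common run, so by (6) all $\beta$-points have the same weight. By (6) again, all $\alpha$-runs have the same weight, and so do all $\gamma$-runs.

Now apply (6) at the points of an $\alpha$-run. It shows that the weight of the run is proportional to the number of $\beta$-points adjacent to it. Hence either every $\alpha$-run is at an end of the word, or none is. The same holds for $\gamma$. A run at an end is a single point, since each of its points needs a $\beta$-neighbor.

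Suppose the word has an end. The letter there is not $\beta$, so call it $\alpha$. Reading from that end, we see $\alpha$, then $\beta$, then a $\gamma$-run. Either the word stops there, or it continues with $\beta$ and an $\alpha$-run, which must be the other end. These are the three words in the statement.

*Step 4: the word has an end.* Suppose not. For a label $x$, let $f_x$ be the component of $x$ orthogonal to the other two labels $y,z$. By (P4), $f_x$ has mean zero on each flat of $y+z$. On such a flat it differs from $x$ by a constant. So $|f_x|$ is bounded there by the weight of the $x$-run inside the flat, and vanishes if there is no such run.

The functions $f_\alpha,f_\beta,f_\gamma$ form a basis of the span of $\alpha,\beta,\gamma$. Hence, between any two consecutive labeled points, $|\beta|$ is at most a fixed constant times the largest weight of a run containing one of them.

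In Step 3, and in the periodic case of Step 2, this makes $\beta$ bounded. But in those cases $\beta$ has infinitely many equal jumps, a contradiction. In the remaining case, $\beta$ tends to zero at an endpoint of $(0,1)$. This is impossible for a nonzero nondecreasing function of mean zero. ∎

**Dimension at least three.** We use an elementary observation. If a closed set $T\subset[0,t]$ contains $t>0$ and all nonnegative differences of its elements, then $T=[0,t]$ or $T=\{jt/k:0\le j\le k\}$ for some $k$. This follows by repeatedly subtracting the least positive element of $T$, or arbitrarily small elements if there is no least one.

By Lemma B.5, each pure element has one or two jumps.

Suppose first that all have one jump. By (P2), $Q$ is the closed span of the $w_u$ with $u$ in $T=\{u\in[0,1]:w_u\in Q\}$. If $v<u$ belong to $T$, then Lemma B.4 with $q=w_u$ and (5) give $u-v\in T$. Since $1\in T$, we obtain case (c).

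Suppose next that some pure element has two jumps. By Lemma B.5, the intervals between the jumps of two such elements are strictly nested, and at most one pure element has a single jump. The map $f\mapsto-f(1-\cdot)$ preserves $K$, commutes with $P$ by Lemma B.4, and sends $w_u$ to $w_{1-u}$. It therefore permutes the pure elements. It preserves the number of jumps and the distance between them, so it fixes each pure element.

Thus every pure element is a multiple of $w_u+w_{1-u}$ for some $u\in(0,\frac12]$. Let $T=\{u\in[0,\frac12]:w_u+w_{1-u}\in Q\}$. For $v<u$ in $T$, the flip associated with $w_u+w_{1-u}$ sends $w_v+w_{1-v}$ to
$$(w_u+w_{1-u})-(w_{u-v}+w_{1-(u-v)}).$$
Hence $u-v\in T$. With $t=\max T$, we obtain case (d).

**Dimension two.** There are exactly two pure elements $\alpha,\beta$, and $C$ is the sector that they span. Define $Z:(0,1)\to Q$ by $\langle Z(s),f\rangle=f(s)$ for $f\in Q$. It is constant on each flat of $\alpha+\beta$. Its law $\nu$ is purely atomic and centered, with identity covariance.

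Composition with $\sigma_\alpha$ is an orthogonal involution of the plane $Q$. It fixes $\alpha$ but not $\beta$, so it is the reflection in the line $\mathbb R\alpha$. Since $Z\circ\sigma_\alpha$ is the reflection of $Z$, this reflection preserves $\nu$. The same holds for $\beta$. The orbit of a nonzero atom is finite, so the two reflections generate a finite dihedral group $G$. It has $k\ge3$ mirror lines, because $0<\langle\alpha,\beta\rangle<1$.

A vector in the interior of $C$ takes distinct values on distinct flats of $\alpha+\beta$, so it separates the atoms of $\nu$. Every vector off the mirrors is carried by $G$ into the interior of $C$. Therefore the difference of any two atoms is perpendicular to a mirror, and *the atoms determine at most $k$ directions*. What remains is plane geometry, akin to Problem 1 of the 1999 International Mathematical Olympiad.

Fix three noncollinear atoms. Every other atom is the intersection of two distinct lines through them with permitted directions, so there are finitely many atoms. Let $O$ be the set of atoms of maximal norm. It is $G$-invariant, so $|O|\ge k$. Fix $x\in O$. The $|O|-1$ chords from $x$ and the chord joining its two neighbors are pairwise nonparallel, so $|O|\le k$. Thus $O$ is a regular $k$-gon, with equal masses. The permitted directions are those of the $k-1$ chords from any vertex and of the tangent at that vertex.

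Let $y$ be any other atom. It lies in the open disc, so the line from each $x\in O$ through $y$ meets $O$ in a second point. This defines an involution of $O$ that has no fixed point and preserves cyclic order. It must be the shift by $k/2$. Hence $k$ is even and $y$ lies on all long diagonals, so $y=0$.

Thus $\nu$ generates some $\mathcal D_{k,a}$. Since $C=\{f^*:f\in Q\}$ and $f=\langle Z,f\rangle$, we obtain case (b). This completes the proof of Theorem 3.2. ∎

### B.2 From marginals to families (proof of Theorem 3.1)

We treat all exponents together, through the following property of a family $\mathcal N$.

**(★)** If $\operatorname{law}(X_1,\dots,X_j)\in\mathcal N$ with $j<m$, and $Y$ is real with $\operatorname{law}(Y)\in\mathcal N$, then there is a coupling for which $X_1,Y$ are comonotone and $\operatorname{law}(X_1,\dots,X_j,Y)\in\mathcal N$.

**Lemma B.6.** *Let $1<p<\infty$, and let $\mathcal F$ be an affine invariant $p$-convex family with finite moments of order $s=\max(p,2)$. Then its closure $\mathcal N$ in $\mathcal P_2$ satisfies (★).*

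*Proof.* Replace $\mathcal F$ by its closure in $d_{\mathrm W,s}$. This does not change $\mathcal N$. The new family is $p$-convex by (F1) and (F3), and it is preserved by all affine maps.

First let both laws belong to $\mathcal F$. For $\delta>0$, put
$$U=(X_1,\delta X_2,\dots,\delta X_j,0,\dots,0),\qquad V=Y(e_1+\delta e_{j+1}).$$
By (F1), some coupling $\pi_\delta$ of $X$ and $Y$ minimizes $\|U-V\|_{L^p}$ and has $\operatorname{law}((U+V)/2)\in\mathcal F$. The vector $(X,Y)$ is a linear function of $U+V$, so $\pi_\delta\in\mathcal F$.

Uniformly over couplings, $\|U-V\|_{L^p}=\|X_1-Y\|_{L^p}+O(\delta)$. By (F3), a subsequence of $\pi_\delta$ converges as $\delta\to0$, and its limit minimizes $\|X_1-Y\|_{L^p}$. By (F2), $X_1$ and $Y$ are comonotone under this limit.

For laws in $\mathcal N$, approximate by members of $\mathcal F$, project these to the relevant coordinate subspaces, and use (F3). Comonotonicity passes to weak limits. ∎

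**Lemma B.7.** *A closed affine invariant family $\mathcal N$ that satisfies (★) appears in the list.*

*Proof.* Let $C=\{q\in K:\operatorname{law}(q)\in\mathcal N\}$, a closed set. For $q,q'\in C$, property (★) gives $\operatorname{law}(q,q')\in\mathcal N$. Taking marginals, we find $(sq+tq')^*\in C$ for all real $s,t$. Thus $C$ is a convex cone. Let $Q$ be the closure of $C-C$. Then $f^*\in C$ for all $f\in Q$, so $Q\cap K=C$ and Theorem 3.2 applies.

If $Q=\{0\}$, then $\mathcal N=\mathcal U_1$.

Suppose $Q$ is spanned by a unit vector $q\in C$. A non-Dirac $\mu\in\mathcal N$ is the image, under an injective affine map, of a centered vector $Z_r$ in $\mathbb R^r$ with identity covariance. Every marginal of $Z_r$ along a unit vector has quantile function $q$. Its characteristic function is therefore radial and determined by $q$. So its law is $O(r)$-invariant and depends only on $r$, and $Z_{r'}$ has the law of a projection of $Z_r$ when $r'<r$. For the largest $r$ that occurs, $\mathcal N=\langle Z_r\rangle$.

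Now let $\dim Q\ge2$. Let $\mathcal N^+$ be the set of all measures whose centered marginals have their quantile functions in $C$. Clearly $\mathcal N\subset\mathcal N^+$.

We claim that $\mathcal N$ contains every finitely supported $\mu\in\mathcal N^+$. Choose a linear functional that separates the atoms, and a basis of functionals close to it. After an affine change of coordinates, $\mu$ is centered and all coordinates put its atoms in the same strict order. So $\mu=\operatorname{law}(q_1,\dots,q_m)$, where each $q_i\in C$ is a strictly increasing function of $q_1$. Since $q_1$ determines the other coordinates, the coupling in (★) is unique at each stage. Induction on $j$ gives $\operatorname{law}(q_1,\dots,q_j)\in\mathcal N$, which proves the claim.

Finitely supported measures are dense in $\mathcal N^+$. If $Q$ is finite dimensional, every member of $\mathcal N^+$ has finitely supported coordinates, and hence finite support. If $Q=H$, then $\mathcal N^+=\mathcal P_2$. The remaining case is the infinite dimensional space in (d). There, a centered $\mu\in\mathcal N^+$ is symmetric by the Cramér–Wold theorem. It also gives mass at least $a=1-2t$ to every hyperplane through $0$. Averaging over these hyperplanes gives $\mu(\{0\})\ge a$, so $\mathcal N^+=\mathcal S_a$. Density holds in each case.

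It follows that $\mathcal N=\mathcal N^+$, so $\mathcal N$ is determined by $C$. Each cone in cases (b)–(d) is the cone of a listed family: $\mathcal D_{k,a}$, $\mathcal P_2$, $\mathcal U_k$, $\mathcal S_{1-2t}$ or $\mathcal S_{k,1-2t}$. That family satisfies (★), by Section A and Lemma B.6, so it too equals $\mathcal N^+$. ∎

Lemma B.6 with $p=2$ and Lemma B.7 prove the "only if" part of Theorem 3.1. ∎

### B.3 Other exponents (proof of Theorem 3.3)

By Lemmas B.6 and B.7, the closure $\mathcal N$ of $\mathcal F$ is in the list. We first prove an additional property.

**(★★)** Any two real variables $X,Y$ with laws in $\mathcal N$ have a coupling such that $\operatorname{law}(X,Y)\in\mathcal N$ and $X^2,Y$ are comonotone.

As in Lemma B.6, we may assume that $\mathcal F$ is closed in $d_{\mathrm W,\max(p,2)}$ and contains both laws. For $T\in\mathbb R$, take a $p$-midpoint in $\mathcal F$ of the laws of $Xe_1$ and $(Y+T)e_2$. Up to an invertible affine map, it is a coupling $\pi_T$ of $X$ and $Y$ that minimizes
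$$\mathbb E\big(X^2+(Y+T)^2\big)^{p/2}.$$
Thus $\pi_T\in\mathcal F$.

The mixed derivative of $(u+v)^{p/2}$ on the positive quadrant is negative for $p<2$ and positive for $p>2$. By cyclical monotonicity of optimal couplings, $X^2$ is comonotone with $(Y+T)^2$ in the first case and with $-(Y+T)^2$ in the second. Let $T\to+\infty$ in the first case and $T\to-\infty$ in the second. Any subsequential limit of $\pi_T$ satisfies (★★).

Suppose now that $\mathcal N$ is neither some $\mathcal U_k$ nor $\mathcal P_2$. By inspection of the list, $\mathcal N$ has a centered marginal with at least three support points. Moreover, either all its members are symmetric, or $\mathcal N=\mathcal D_{k,0}$ with $k\ge5$ odd.

Apply (★★) with $X$ and $Y$ both having this marginal law. Then $X^2$ and $Y$ are comonotone and nonconstant. Hence $\mathbb E[\varphi(X^2)Y]>0$ for every strictly increasing $\varphi$ that is bounded on the range of $X^2$.

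If $(X,Y)$ is symmetric, this expectation vanishes for $\varphi=\arctan$. If $(X,Y)$ is a linear image of a regular $k$-gon with $k\ge5$, all its third moments vanish, so the expectation vanishes for $\varphi(u)=u$. Both cases are contradictory.

Finally, $\mathcal U_k$ is $p$-convex by Birkhoff's theorem. The family of all measures with finite moments of order $\max(p,2)$ is $p$-convex by (F1), and it is dense in $\mathcal P_2$. ∎

### B.4 The four transforms (proof of Theorem 3.4)

The maps (i)–(iv) are equivariant and idempotent. Maps (i) and (ii) are $1$-Lipschitz by (1) and (2), and (2) shows that the transform of (ii) does not depend on $Z$. For (iii), separate off the means and average an optimal coupling of the centered measures with its reflection.

Conversely, let $R$ be a summary. Its range $\mathcal N$ is its fixed point set, so $\mathcal N$ is closed and affine invariant. If $\mu$ is a midpoint of two members of $\mathcal N$, then so is $R\mu$. Thus $\mathcal N$ is convex and appears in the list.

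By continuity, $R$ commutes with all affine maps. In particular, it preserves coordinate subspaces and commutes with taking marginals.

**Moments.** The map $R$ fixes Dirac measures, so $d_{\mathrm W,2}(R\mu,\delta_z)\le d_{\mathrm W,2}(\mu,\delta_z)$ for all $z$. Letting $z\to\infty$ in every direction shows that $R$ preserves means.

For covariances we use a familiar argument about fully equivariant scatter functionals; compare [DPS15]. For $f\in H$, let $v(f)$ be the variance of $R(\operatorname{law}f)$. Applying $R$ to $\operatorname{law}(f,g)$ shows that $v(sf+tg)$ is a quadratic form in $(s,t)$. Hence $v$ is a continuous quadratic form on $H$.

On step functions over $k$ equal intervals, $v$ is permutation invariant, so it is a multiple of $\|f\|^2$. By common refinement and density, $v(f)=c\|f\|^2$ on $H$ for a single constant $c$. Thus $R$ multiplies covariances by $c$, and idempotence gives $c\in\{0,1\}$.

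If $c=0$, we obtain (i). If $c=1$, the image of the standard Gaussian is $O(m)$-invariant with identity covariance, so it has infinite support. Therefore $\mathcal N$ is an elliptical family with $r=m$, or $\mathcal P_2$, or some $\mathcal S_a$. In the first case, members of $\mathcal N$ are determined by their means and covariances, which gives (ii). The second case gives (iv). Assume from now on that $\mathcal N=\mathcal S_a$.

**The central mass is zero.** Suppose $a>0$, and let $\delta=\min(\frac16,\frac{1-a}4)$. Let $\mu$ give mass $\delta$ to each of the six points
$$\pm(0,1),\qquad\pm(\sqrt2,0),\qquad\pm(\sqrt3,-\sqrt3),$$
and the remaining mass to the origin. Its marginals under $x$, $y$ and $x+y$ are symmetric, with central mass $1-4\delta\ge a$. They are therefore also the marginals of $R\mu$.

The only points of the plane compatible with the supports of these three marginals are the six points and the origin. The marginals then determine their masses, so $R\mu=\mu$. But the mass at the origin is $1-6\delta<a$, a contradiction. Hence $a=0$.

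**Identification of $R$.** Let $k\ge2$. Let $y_1,\dots,y_{2k}$ be real numbers with sum zero and no other rational linear relation, and let $\mu$ be the uniform measure on them. For a generic $t$, put $s_j=t+y_1+\dots+y_j$, with indices modulo $2k$. Define points of the plane by
$$z_j=(s_j,-s_{j-1})\quad(j\text{ even}),\qquad z_j=(-s_{j-1},s_j)\quad(j\text{ odd}),$$
and let $\nu$ be the uniform measure on them.

The first coordinate of $\nu$ is uniform on $\{\pm s_j:j\text{ even}\}$, and the second is uniform on $\{\pm s_j:j\text{ odd}\}$. Both laws are symmetric, so $R\nu$ has the same two coordinate marginals. The sum of the coordinates has law $\mu$ under $\nu$, and hence law $R\mu$ under $R\nu$.

It follows that $R\mu$ is supported on the numbers $\pm s_i\pm s_j$ with $i$ even and $j$ odd. Since $R\mu$ does not depend on $t$, only the differences $\pm(s_i-s_j)$ can occur. These are sums of the $y_l$ over cyclic intervals of indices. Distinct nonempty proper sets of indices have distinct sums.

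Now $R\mu$ does not depend on the ordering of the $y_l$ either. A proper subset that is a cyclic interval in every ordering is a singleton or the complement of one. So $R\mu$ is supported on $\{\pm y_l\}$. Being symmetric, it gives a common mass $c_l$ to $y_l$ and $-y_l$. Consequently, $R\nu$ is supported on $\{\pm z_l\}$, with mass $c_l$ at each of $z_l$ and $-z_l$.

For even $j$, the points with first coordinate $s_j$ are $z_j$ and $-z_{j+1}$. Hence $c_j+c_{j+1}=\frac1{2k}$. This holds for every ordering, so all $c_l$ equal $\frac1{4k}$. Thus $R\mu=\frac12(\mu+\check\mu)$.

Translates of such measures $\mu$ are dense among laws on the line with finite variance. By continuity, $R$ agrees with (iii) on all these laws. Both maps commute with taking marginals, so by the Cramér–Wold theorem they agree on $\mathcal P_2$. ∎
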